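\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Spectral Gap Does Not Suffice for PAC Learning:\\ Optimal Sample Complexity via Block Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
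\maketitle

\begin{abstract}
Along a Markov chain, the average of a fixed function concentrates at a speed set by the relaxation time $\tau$, the inverse spectral gap. Distribution-free guarantees for VC classes instead pay for the mixing time $T$, which can be arbitrarily larger. We determine the role of each. The worst-case sample complexity of PAC learning a class of VC dimension $d\ge6$ from one trajectory is
\[
\Theta\Big(\big(d+\log\tfrac1\delta\big)\big(T+\tau/\eps^{\alpha}\big)\Big),
\]
with $\alpha=1$ in the realizable case and $\alpha=2$ in the agnostic case. We first prove the lower bound. It yields a class of VC dimension $6$ for which no sample size suffices over stationary reversible chains with spectral gap $1/2$, whatever the learner. We then show that agnostic empirical risk minimization and its bagged version can fail until $n$ is of order $dT/\eps$. Finally, we attain the optimum by routing contiguous blocks of the trajectory to separate voters, using neither $\tau$ nor $T$. The mixing time is therefore an unavoidable burn-in cost, and it does not affect the rate afterwards.
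\end{abstract}

\section{Introduction}
\label{sec:intro}

The VC dimension characterizes learning from independent examples. A class of dimension $d$ can be learned to excess error $\eps$, with confidence $1-\delta$, from $\Theta((d+\log(1/\delta))/\eps^\alpha)$ examples. Here $\alpha=1$ if the labels are given by a member of the class, and $\alpha=2$ otherwise \citep{ehkv,hanneke,ab}.

Examples collected by a random walk, a simulation or an agent are not independent. Learning from such data goes back to Aldous and Vazirani \citep{av}. Gamarnik \citep{gamarnik} showed that, for a walk with uniform stationary law on $N$ states and spectral gap $\gamma$, it is enough to multiply the independent sample size by roughly $\gamma^{-1}\log N$. This factor is a bound on the mixing time. For a single hypothesis, or a finite class, the factor $\gamma^{-1}$ alone suffices \citep{lezaud,paulin}. The difference matters on large state spaces: a walk on an expander with $2^D$ vertices has constant relaxation time and mixing time of order $D$.

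This leaves two questions, both open as far as we know. Do finite VC dimension and a spectral gap imply learnability, with no dependence on the number of states? If they do not, must the mixing time multiply the sample size?

\paragraph{Contributions.} The answer to both questions is no. Our algorithm builds on the proposal of Shihab, Akter and Sharma \citep{sas} to split dependent data along its dependency graph and let the pieces vote. They treat $\tau$ and $T$ as comparable and use routing to reduce the covariance between voters. When the two scales differ, routing has another effect. Any hypothesis can overfit the long memory of the chain on only a minority of the blocks, so a vote removes the damage.

\begin{enumerate}
\item \textbf{Information-theoretic lower bound (Theorem~\ref{thm:lower}).} For each $d\ge6$ we construct a class of VC dimension $d$ for which every learner needs $\Omega((d+\log(1/\delta))T)$ steps to reach error $1/4$, even with noiseless labels and $\tau=1$. Consequently no bound in terms of the VC dimension and the spectral gap exists, either for the risk or for the number of mistakes made along the walk (Corollary~\ref{cor:gap}).

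\item \textbf{Suboptimality of empirical risk minimization and bagging (Theorem~\ref{thm:erm}).} In the agnostic case both methods can fail at $n\asymp dT/\eps$. This exceeds the optimal sample size by a factor as large as $\sqrt T$.

\item \textbf{Block routing is optimal (Theorem~\ref{thm:upper}).} A vote over $O(d+\log(1/\delta))$ blocks learns every class of VC dimension $d$ from $O((d+\log(1/\delta))(T+\tau/\eps^\alpha))$ steps. The bound has no additional logarithmic factors, and it requires neither reversibility nor a stationary start.
\end{enumerate}

Section~\ref{sec:main} presents these results in order. The appendices contain the remaining proofs.

\section{Related Work}
\label{sec:related}

\paragraph{Learning under dependence.} The blocking method \citep{yu} replaces a trajectory by about $n/T$ nearly independent pieces, and its direct use multiplies the sample size by $T$. Variance-sensitive bounds for empirical processes \citep{bp}, and results for the square loss \citep{zt,ztpm}, move the effect of mixing into lower-order terms or burn-in conditions. These are the closest precedents for the form of our upper bound. They analyze empirical averages and their minimizers, which by Theorem~\ref{thm:erm} cannot attain the optimum for classification. Adams and Nobel \citep{an} proved uniform convergence for countable VC classes under every ergodic process, without a rate. Corollary~\ref{cor:gap} shows that exponential decay of all correlations still gives no distribution-free rate, for any learning rule.

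\paragraph{Ensembles and robust aggregation.} With independent data, the optimal realizable rate is attained by Hanneke's vote \citep{hanneke}, by bagging \citep{larsen}, and by the majority of three consistent classifiers. The last result was proved in expectation by Aden-Ali, H{\o}gsgaard, Larsen and Zhivotovskiy \citep{ahlz}, and with high probability by Rawal and Zhivotovskiy \citep{rz}. We use this rule, and our Lemma~\ref{lem:overlap} iterates the level-set argument of \citep{ahlz}. We claim no novelty for its consequence for independent data, which is the theorem of \citep{rz}. In the agnostic case we use median-of-means minimization and its standard analysis by contraction \citep{lm,llm}. The new step in both cases is to show that a number of blocks independent of $\eps$ is enough. It uses a long ghost sample, a device of Devroye \citep{devroye}.

\paragraph{Spectral methods on graphs.} We take the routing principle from \citep{sas}, but use none of the theorems of that paper. Our lower bounds run on the Ramanujan graphs of Lubotzky, Phillips and Sarnak \citep{lps}. Labels are concealed by assigning one random bit to each set that should not learn them, as in replicated secret sharing \citep{isn} and Armstrong relations \citep{armstrong}.

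\section{Problem Setting}
\label{sec:setting}

\subsection{Data Model and Learners}

Let $Z_1,Z_2,\dots$ be a Markov chain on a set $\cZ$, with kernel $P$ and stationary law $\pi$. We take $\cZ$ countable to avoid questions of measurability. Each state $z$ carries an example $(x(z),y(z))\in\cX\times\{0,1\}$. The learner knows a class $\cH\subseteq\{0,1\}^{\cX}$, sees the examples at $Z_1,\dots,Z_n$, and returns a classifier $\hat h$. It may be randomized, and $\hat h$ need not lie in $\cH$. Put
\[
\Err(h)=\{z:h(x(z))\ne y(z)\},\qquad L(h)=\pi(\Err(h)).
\]
The learner \emph{$(\eps,\delta)$-succeeds} if $L(\hat h)\le\inf_{h\in\cH}L(h)+\eps$ with probability at least $1-\delta$. In the \emph{realizable} case, indexed by $\alpha=1$, some $h\in\cH$ has $\Err(h)=\emptyset$. In the \emph{agnostic} case, indexed by $\alpha=2$, the labels are unrestricted. The letters $c,C$, with or without subscripts, denote positive universal constants.

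\subsection{Regularity Assumptions}

Let $\Pi$ be the kernel whose rows all equal $\pi$, and let $\tv(t)=\sup_z\|P^t(z,\cdot)-\pi\|_{\mathrm{TV}}$. Unmarked norms are those of $L^2(\pi)$ and of operators on it.

\begin{assumption}[Two time scales]
\label{asm:scales}
For positive integers $\tau$ and $T$, we have $\|P^\tau-\Pi\|\le1/2$ and $\tv(T)\le1/4$. We write $\cP(\tau,T)$ for the set of such chains.
\end{assumption}

For a reversible chain with absolute spectral gap $\gamma$, the least valid $\tau$ is $\Theta(1/\gamma)$. We use the standard bound $\tv(jT)\le2^{-j}$ \citep{lp}. Interpolation between $L^1$ and $L^\infty$ gives $\|P^t-\Pi\|\le2\sqrt{\tv(t)}$, so $\tau=4T$ is always valid. The condition $T\ge4\tau$ in our lower bound therefore covers all parameters up to constants.

\begin{assumption}[Finite VC dimension]
\label{asm:vc}
The class $\cH$ has VC dimension at most $d$, where $d\ge1$.
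\end{assumption}

The error sets then also have VC dimension at most $d$. By Sauer's lemma they have at most $(em/d)^d$ traces on $m\ge d$ points. By Haussler's bound \citep{haussler}, any $\eta$-separated subfamily in $L^1(\pi)$ has at most $e(d+1)(2e/\eta)^d$ members.

\subsection{Temporal Dependency Graph}
\label{sec:blocks}

For one trajectory, the dependency graph of \citep{sas} can be taken to be the time path. Its Fiedler vector is monotone, so spectral routing cuts it into intervals. We specify the intervals directly.

Given integers $K$ and $r$, let $\ell=\lfloor n/(12K)\rfloor$ and $s=\lfloor\ell/r\rfloor$. Cut the first $12K\ell$ times into $6K$ intervals of length $2\ell$. From each interval keep the $r$ positions $\ell+s,\ell+2s,\dots,\ell+rs$. The states at these positions form a \emph{block}. Blocks $K+1,\dots,2K$ form the first \emph{group}, blocks $3K+1,\dots,4K$ the second, and blocks $5K+1,\dots,6K$ the third.

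\section{Theoretical Analysis}
\label{sec:main}

\subsection{Information-Theoretic Lower Bound}
\label{sec:lower}

\begin{theorem}[Lower bound for all learners]
\label{thm:lower}
There are universal constants $c,\eps_0,\delta_0>0$ such that, for every $d\ge6$, some countable class $\cH_d$ of VC dimension $d$ has the following property. Let $T\ge4\tau$, $\eps\le\eps_0$, $\delta\le\delta_0$ and $\alpha\in\{1,2\}$. If a learner $(\eps,\delta)$-succeeds in case $\alpha$ from $n$ steps of every finite, stationary, reversible chain in $\cP(\tau,T)$, then
\[
n\ge c\Big(d+\log\frac1\delta\Big)\Big(T+\frac{\tau}{\eps^\alpha}\Big).
\]
The term containing $T$ is already necessary for $\tau=1$, $\eps=1/4$ and $\alpha=1$.
\end{theorem}

We first describe the witness chains. By \citep{lps}, there is an infinite sequence of $18$-regular graphs in which a graph on $N$ vertices has girth at least $\frac23\log_{17}N$, and its simple random walk kernel $P_G$ satisfies $\|P_G-\Pi\|\le2\sqrt{17}/18<1/2$. For such a graph $G$, with vertex set $V$, put
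\[
R=\lfloor\mathrm{girth}(G)/10\rfloor,\qquad \kappa=17^{1-R}.
\]
We keep only the graphs with $R\ge2$, and call them \emph{witness graphs}. They have $R\ge c\log N$. Up to radius $5R-1$, balls grow by a factor of at least $17$ per step. A ball of radius $4R$ thus has at most $\kappa N$ vertices.

For $T\ge4$, the \emph{witness walk} is the stationary chain with kernel $(1-2/T)P_G+(2/T)\Pi$. At each step it \emph{restarts} at a uniform vertex with probability $2/T$. It is reversible, and it lies in $\cP(1,T)$ because $(1-2/T)^T<1/4$.

Set $k=\lfloor(d-2)/4\rfloor\ge d/9$. A set $U\subseteq V$ is \emph{admissible} if it is a union of at most $k$ balls of radius at most $R$, any two of which are at distance greater than $2R$. The empty set is admissible, and every admissible set has at most $k\kappa N$ vertices.

\begin{lemma}[Two points force a third]
\label{lem:three}
Let $U$ be admissible and let $v,v'\in U$. If $\max\{\dist(u,v),\dist(u,v')\}\le\dist(v,v')\le2R$, then $u\in U$.
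\end{lemma}

\begin{proof}
The points $v,v'$ lie in the same ball of $U$, say with center $o$ and radius $\rho\le R$. All geodesics between $o,u,v,v'$ stay within distance $3R$ of $o$, where the graph is a tree. The four-point inequality for trees gives
\[
\dist(o,u)+\dist(v,v')\le\max\{\dist(o,v)+\dist(u,v'),\ \dist(o,v')+\dist(u,v)\}\le\rho+\dist(v,v').\qedhere
\]
\end{proof}

\noindent\textit{Proof sketch of Theorem~\ref{thm:lower} (full proof in Appendix~\ref{app:lower}).} Before its $k$th restart, the walk typically stays inside an admissible set $U$. For each such $U$ and each $w\notin U$ we introduce a random bit. This bit enters the label of $w$, and it is written into the features of every vertex outside $U\cup\{w\}$. A learner that has visited only $U$ cannot predict the label of $w$. On the other hand, by Lemma~\ref{lem:three}, any $4k+3$ vertices include one whose example is determined by the features of the others. This bounds the VC dimension. The term containing $\tau$ comes from a lazy chain.

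\begin{corollary}[A spectral gap does not suffice]
\label{cor:gap}
Let $G$ be a witness graph and let $n\le R$. Consider the stationary simple random walk on $G$, with distinct examples at the vertices, labeled by a member of $\cH_6$.
\begin{enumerate}
\item[(i)] For every learner, some choice of examples gives $\E L(\hat h)\ge(1-\kappa)/2$.
\item[(ii)] For every rule that predicts each label from the current features and all earlier examples, some choice of examples forces at least $4n/9$ expected mistakes in $n$ steps.
\end{enumerate}
\end{corollary}

\noindent\textit{Positioning.} Since $R$ is unbounded, no sample size works for $\cH_6$ over all chains with gap $1/2$. The maximal correlation of these chains at lag $t$ is at most $2^{-t}$, so the corollary also excludes distribution-free bounds under exponential $\rho$-mixing or strong mixing. Part (ii) uses the prediction protocol of \citep{av}. Both parts show that $\Omega(\log N)$ steps can be necessary for an $N$-state walk. It matters here that the states carry an unknown subset of the instance space: a learner that knows the feature distribution can pass to a finite net.

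\subsection{Suboptimality of Empirical Risk Minimization and Uniform Bagging}

After the burn-in, one admissible set still covers about $dT$ of the $n$ observations. A hypothesis can fit those observations at almost no change in its risk. This biases empirical averages by order $dT/n$.

\begin{theorem}[Pooling the sample is suboptimal]
\label{thm:erm}
Let $d\ge6$, $T\ge4$, $\eps\le1/20$ and $2/\eps^2\le n\le dT/(7200\,\eps)$. There are a class of VC dimension at most $d$ and a stationary reversible chain in $\cP(1,T)$ on which every empirical risk minimizer has excess risk greater than $\eps$ with probability at least $1/2$. The same holds for the majority vote of any number of minimizers trained on uniform bootstrap samples of any size $m\ge2/\eps^2$.
\end{theorem}

\begin{proof}
Choose a witness graph with $R\ge n$ and $k^2\kappa\le\eps/12$. Let $v_t$ be the witness walk, and let $b_t$ be independent Bernoulli$(1/2+\eps)$ bits, independent of the walk. The feature is $(v_t,b_t)$ and the label is $b_t$. This chain is reversible and lies in $\cP(1,T)$.

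The class consists of the constant $1$ and the functions $g_U(v,b)=b\,\one\{v\in U\}$ for admissible $U$. A set shattered by the $g_U$ lies over one admissible set, and by Lemma~\ref{lem:three} it has at most two points over each ball. The whole class thus has VC dimension at most $2k+1\le d$. The constant has risk $1/2-\eps$, while every $g_U$ has risk at least $1/2+\eps-k\kappa$.

Let $n_0=\lceil20\eps n\rceil$. By Markov's inequality, the probability of $k$ or more restarts by time $n_0$ is at most $40\eps n/(kT)\le1/20$. If there are fewer, the starting points of the resulting pieces are at pairwise distance greater than $4R$, except with probability $k^2\kappa\le1/20$. Their balls of radius $R$ then form an admissible set $U$ containing $v_1,\dots,v_{n_0}$. The empirical risk of the constant exceeds that of $g_U$ by at least
\[
D=\frac1n\sum_{t=1}^n\big(\one\{b_t=0\}-\one\{b_t=1,\ t>n_0\}\big).
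\]
We have $\E D\ge8\eps$ and $\Var D\le1/n$, so $D\ge4\eps$ except with probability $1/32$. On these events every minimizer is some $g_{U'}$, which proves the first claim.

Condition on such a sample. By Chebyshev's inequality, the constant is a minimizer on a given bootstrap sample with probability at most $1/(16m\eps^2)\le1/32$. So, except with probability $3/32$, fewer than a third of the voters are constant. The vote can then equal $1$ at $(v,b)$ only if $v$ belongs to the sets of at least a sixth of the voters. Such vertices have mass at most $6k\kappa\le\eps/2$, and the vote has risk at least $1/2+\eps/2$. The exceptional probabilities sum to less than $1/2$.
\end{proof}

\begin{remark}[Size of the gap]
Take $\tau=1$, constant $\delta$ and $\eps=T^{-1/2}$. The optimal sample size is of order $dT$, while the methods of Theorem~\ref{thm:erm} still fail at order $dT^{3/2}$.
\end{remark}

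\subsection{Optimal Upper Bound via Block Routing}
\label{sec:upper}

Throughout this subsection,
\[
q=d+\lceil\log(1/\delta)\rceil,\qquad K=256q,\qquad \ell\ge6T+r\tau .
\]
Then $s\ge\tau$, so $Q=P^s$ satisfies $\|Q-\Pi\|\le1/2$. An \emph{ideal block} is a stationary trajectory of $Q$ with $r$ states, and $\nu$ denotes its law. The first two lemmas are standard in substance and are proved in Appendix~\ref{app:blocks}. The first uses the mixing time, and the second uses the relaxation time.

\begin{lemma}[Between blocks]
\label{lem:couple}
From any initial law, the $K$ blocks of a group can be coupled with independent ideal blocks $W_1,\dots,W_K$ so that, except with probability $e^{-K/16}$, fewer than $K/8$ pairs differ. The joint law of the three groups is within total variation distance $3\cdot2^{-12K}$ of that of three independent stationary groups.
\end{lemma}

\begin{lemma}[Within a block]
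\label{lem:mgf}
Let $\pi g=0$, $|g|\le2$ and $\pi g^2\le\sigma^2$. The sum $S$ of $g$ over an ideal block satisfies $\Var S\le3r\sigma^2$, and $\E e^{\theta S}\le\exp(6r\theta^2\sigma^2)$ for $|\theta|\le1/5$.
\end{lemma}

The next lemma explains why few blocks are enough. It allows a number of events that is polynomial in their rarity, with no increase in $K$.

\begin{lemma}[Rare events affect a minority of blocks]
\label{lem:rare}
There is a universal integer $M_0\ge3$ such that the following holds for every integer $M\ge M_0$. Let $\cA$ be a family of sets of blocks, each of $\nu$-measure at most $1/M$. Suppose that $\cA$ has at most $e^{2K}M^{8d}$ traces on any list of $MK$ blocks. Then, except with probability $M^{-K/32}$, every member of $\cA$ contains fewer than $K/8$ of $W_1,\dots,W_K$.
\end{lemma}

\begin{proof}
Let $p$ be the exceptional probability, and draw $(M-1)K$ further independent ideal blocks. On the exceptional event, select an offending set using only the first $K$ blocks. By Markov's inequality, it contains at most $2K$ of the new blocks with probability at least $1/2$. So with probability at least $p/2$, some trace $I\subseteq[MK]$ has $|I|\le3K$ and $|I\cap[K]|\ge K/8$.

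Now fix the list and permute it uniformly, which does not change its law. A given trace of size at most $3K$ covers $K/8$ specified positions with probability at most $(3/M)^{K/8}$. There are at most $2^K$ choices of positions in $[K]$. Since $8d\le K/16$,
\[
p\le2\cdot e^{2K}M^{8d}\cdot2^K(3/M)^{K/8}\le34^KM^{-K/16}.
\]
Take $M_0=34^{32}$.
\end{proof}

For the realizable case we also need to bound the intersection of two error sets. The proof is in Appendix~\ref{app:overlap}.

\begin{lemma}[Overlap of independent sets]
\label{lem:overlap}
Let $\mu$ be a finite measure on $\cZ$, and let $E,E'$ be independent, identically distributed random subsets of $\cZ$. Suppose that $(\E\,\mu(E\cap A)^{4q})^{1/(4q)}\le C_0\,\mu(A)^{1/4}$ for every fixed $A\subseteq\cZ$. Then $\E\,\mu(E\cap E')^q\le(9C_0^{4/3})^q$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Block Routing}
\label{alg:route}
\begin{algorithmic}[1]
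\REQUIRE $n$ consecutive examples, the class $\cH$, and $d,\eps,\delta,\alpha$.
\STATE Set $K=256(d+\lceil\log(1/\delta)\rceil)$ and $r=\lceil C_1/\eps^\alpha\rceil$.
\STATE Form the blocks and the three groups of Section~\ref{sec:blocks}.
\IF{$\alpha=1$}
\STATE By a fixed rule, choose for each group a member of $\cH$ consistent with its examples.
\RETURN the majority vote of these three classifiers.
\ELSE
\STATE Let $\hat L(h)$ be the lower median of the empirical risks of $h$ on the blocks of the first group.
\RETURN a minimizer of $\hat L$ over $\cH$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Block routing attains the optimal sample complexity]
\label{thm:upper}
There are universal constants $C_1,C$ such that, under Assumptions~\ref{asm:scales} and~\ref{asm:vc}, for every initial law, all $\eps,\delta\in(0,1)$ and $\alpha\in\{1,2\}$, Algorithm~\ref{alg:route} $(\eps,\delta)$-succeeds in case $\alpha$ whenever
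\[
n\ge C\Big(d+\log\frac1\delta\Big)\Big(T+\frac{\tau}{\eps^\alpha}\Big).
\]
\end{theorem}

\begin{proof}
Given $C_1$, choose $C$ so that $n\ge12K(6T+r\tau)$. The lemmas above then apply. We use the inequalities $(eK/d)^d\le e^K$ and $4e^{-2q}\le\delta$. Steps 1--3 treat the agnostic case, and Steps 4--5 the realizable case.

\medskip\noindent\textit{Step 1: each hypothesis equals a net point on most blocks.} Let $\cF$ be the class of indicators of error sets. By Haussler's bound there are $2^{-i}$-nets $\cF_i\subseteq\cF$ in $L^1(\pi)$ with $|\cF_0|=1$ and $\log|\cF_i|\le Cdi$ for $i\ge1$. Put $M=M_0r$ and $I=\lceil\log_2(Mr)\rceil$. For each $f\in\cF$, fix $f^\circ\in\cF_I$ with $\pi|f-f^\circ|\le1/(Mr)$.

An ideal block meets $\{f\ne f^\circ\}$ with probability at most $1/M$. Apply Sauer's lemma to both $f$ and $f^\circ$. On $MK$ blocks, these events have at most $(eMKr/d)^{2d}\le e^{2K}M^{4d}$ traces. By Lemma~\ref{lem:rare}, except with probability $e^{-8q}$, every $f$ differs from $f^\circ$ on fewer than $K/8$ of the ideal blocks.

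\medskip\noindent\textit{Step 2: concentration on the net.} Let $D_j(f)$ be the sum of $f-\pi f$ over $W_j$, and let $\xi_1,\dots,\xi_K$ be independent uniform signs. If $f,f'\in\cF$ and $\pi|f-f'|\le\sigma^2$, Lemma~\ref{lem:mgf} gives
\[
\E\exp\Big(\theta\sum_j\xi_j\big(D_j(f)-D_j(f')\big)\Big)\le\exp(6Kr\theta^2\sigma^2),\qquad|\theta|\le1/5 .
\]
The expected maximum of $m$ such sums is therefore at most
\[
\inf_{0<\theta\le1/5}\Big(\frac{\log m}{\theta}+6Kr\theta\sigma^2\Big)\le C\big(\sigma\sqrt{Kr\log m}+\log m\big).
\]
Link each member of $\cF_i$ to a member of $\cF_{i-1}$ within distance $2^{1-i}$, and sum over the levels. The term at level zero has mean zero, so
\begin{equation}
\label{eq:chain}
\E\max_{f\in\cF_I}\sum_j\xi_jD_j(f)\le C\sum_{i=1}^I\big(\sqrt{Krd\,i\,2^{-i}}+di\big)\le C'K\sqrt r .
\end{equation}
The last step uses $d\le K$ and $I^2=O(\log^2(2r))=O(\sqrt r)$.

\medskip\noindent\textit{Step 3: the median.} Put $u=C_2\sqrt r$, $\psi(t)=\min\{1,|t|/u\}$ and $\Psi=\max_{f\in\cF_I}\sum_j\psi(D_j(f))$. The variance bound gives $\E\psi(D_j(f))\le\sqrt{3r}/u$. Since $\psi$ is $1/u$-Lipschitz, symmetrization and the contraction principle \citep{blm}, together with \eqref{eq:chain}, give
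\[
\E\Psi\le\frac{K\sqrt{3r}}u+\frac{2C'K\sqrt r}u\le\frac K{16}
\]
for $C_2$ large. Changing one block changes $\Psi$ by at most one. By the bounded differences inequality, $\Psi\le K/8$ except with probability $e^{-K/128}=e^{-2q}$.

Combine this with Step 1 and Lemma~\ref{lem:couple}. With probability at least $1-3e^{-2q}$, the following holds for every $f\in\cF$. For at least $5K/8$ indices $j$, the observed block equals $W_j$, the functions $f$ and $f^\circ$ agree on it, and $|D_j(f^\circ)|\le u$. Hence
\[
\sup_{h\in\cH}|\hat L(h)-L(h)|\le\frac ur+\frac1{Mr}\le\frac{C_2+1}{\sqrt r}\le\frac\eps2
\]
for $C_1$ large. A minimizer of $\hat L$ exists because $\hat L$ takes finitely many values, and its excess risk is at most $\eps$.

\medskip\noindent\textit{Step 4: errors of one consistent classifier inside a fixed set.} Consider a stationary group, coupled to ideal blocks by Lemma~\ref{lem:couple}. Let $E$ be the error set of its classifier if fewer than $K/8$ pairs of blocks differ, and let $E=\emptyset$ otherwise. Put $\mu=r\pi$. We verify the hypothesis of Lemma~\ref{lem:overlap}. It is trivial when $\mu(A)\le1$, so fix $A$ with $\mu(A)>1$. Let $M$ be an integer with $M\ge M_1:=\lceil\max\{M_0,\mu(A)^{1/4}\}\rceil$.

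For each $h\in\cH$ with $\mu(\Err(h)\cap A)\ge6M$, consider the event that none of the first $M^6$ visits of a block to $A$ lies in $\Err(h)$. If there are fewer visits, use them all. On this event the block either misses $\Err(h)\cap A$ or visits $A$ more than $M^6$ times. By Chebyshev's and Markov's inequalities, the event has $\nu$-measure at most
\[
\frac3{\mu(\Err(h)\cap A)}+\frac{\mu(A)}{M^6}\le\frac1{2M}+\frac1{M^2}\le\frac1M .
\]
On $MK$ blocks, these events are determined by the trace of $\Err(h)$ on at most $M^7K$ points. They therefore have at most $e^KM^{7d}$ traces.

If $\mu(E\cap A)\ge6M$, then by consistency the event of the chosen classifier contains at least $7K/8$ ideal blocks. Lemma~\ref{lem:rare} gives $\Pr[\mu(E\cap A)\ge6M]\le M^{-8q}$. Thus
\[
\E\,\mu(E\cap A)^{4q}\le(6M_1)^{4q}+\sum_{M\ge M_1}(12M)^{4q}M^{-8q}\le(6M_1)^{4q}+12^{4q}\le\big(C_0\,\mu(A)^{1/4}\big)^{4q}.
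\]

\medskip\noindent\textit{Step 5: the majority vote.} At a cost of $3\cdot2^{-12K}$ in probability, replace the three groups by independent stationary ones. Couple each to its own ideal blocks, independently. This gives independent copies $E_1,E_2,E_3$ of $E$, which are the true error sets except with probability $3e^{-16q}$.

Let $C_3=9e^2C_0^{4/3}$. By Lemma~\ref{lem:overlap} and Markov's inequality, $\Pr[\mu(E_i\cap E_j)>C_3]\le e^{-2q}$ for $i\ne j$. The vote errs only where two voters err. Its risk is therefore at most $3C_3/r\le\eps$ for $C_1$ large, with total failure probability at most $4e^{-2q}\le\delta$.
\end{proof}

\paragraph{Sample complexity.} Theorems~\ref{thm:lower} and~\ref{thm:upper} match in all five parameters. The transition at the burn-in is abrupt. For small constant $\delta$, error $1/4$ cannot be guaranteed from $c\,dT$ steps. Yet $C\,dT$ steps give error $O(\tau/T)$ in the realizable case and excess error $O(\sqrt{\tau/T})$ in the agnostic case. The algorithm reads at most $3Kr$ examples, which is the optimal order for independent data.

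\paragraph{Walks on $N$ states.} A reversible chain with uniform stationary law and absolute gap $\gamma$ has mixing time at most $\lceil\gamma^{-1}\log(4N)\rceil$ \citep{lp}. In the realizable case Theorem~\ref{thm:upper} gives
\[
n=O\Big(\frac{d+\log(1/\delta)}{\gamma}\Big(\log N+\frac1\eps\Big)\Big).
\]
The bound of \citep{gamarnik} has order $\gamma^{-1}t_0\log(t_0N/\delta)$, where $t_0$ is the independent sample size. The product of $\log N$ and $1/\eps$ is thus replaced by their sum.

\section{Discussion and Limitations}

The two time scales of a Markov chain have separate roles in distribution-free learning. A learner must wait for about $d+\log(1/\delta)$ mixing times, since a VC class can otherwise hide the target from everything the walk has seen. After that, accuracy is governed by the relaxation time. In the agnostic case a pooled empirical risk keeps a bias of order $dT/n$, and voting over contiguous blocks removes it.

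\paragraph{Limitations.} The burn-in is necessary in the worst case over classes. We do not characterize the classes that avoid it, and our construction does not cover $d\le5$. The agnostic bound is also a worst case over the best risk in the class; we have not sought an analogue of the refined bounds for independent data in \citep{mqz}. Mixing is measured from the worst initial state. Finally, the results are statistical. The constants are large, minimizing a median of risks may be computationally hard, and we report no experiments.

\appendix

\section{Formal Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:gap}}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: the class.} Fix a witness graph $G$. Let $\omega$ range over the binary vectors indexed by pairs $(U,w)$, where $U$ is admissible and $w\in V\setminus U$. For $v\in V$ define
\[
x_v(\omega)=\Big(v,\ \big(\omega_{U,w}\big)_{(U,w):\,v\notin U\cup\{w\}}\Big),
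\qquad
y_v(\omega)=\sum_{U:\,v\notin U}\omega_{U,v}\pmod2 .
\]
Let $\cX_G$ be the set of all features $x_v(\omega)$. Let $h_\omega$ be the indicator of $\{x_v(\omega):v\in V,\ y_v(\omega)=1\}$. A feature records its vertex, so $h_\omega(x_v(\omega))=y_v(\omega)$. The definitions give the following property.

\begin{quote}
$(\ast)$ Flipping $\omega_{U,w}$ preserves $x_v$ and $y_v$ for every $v\in U$. It also preserves $x_w$, and it flips $y_w$.
\end{quote}

The instance space is the disjoint union of the sets $\cX_G$ and a set $\cX_0$ of $d$ further points. The class $\cH_d$ consists of all the functions $h_\omega$, for all witness graphs, and the indicators of all subsets of $\cX_0$. Each function is zero outside its own part of the union.

\medskip\noindent\textbf{Step 2: VC dimension.} The set $\cX_0$ is shattered. Suppose a larger set is shattered. Some hypothesis labels all of it by $1$, so it equals $\{x_v(\omega):v\in S\}$ for one graph, one $\omega$ and some $S\subseteq V$, with $y_v(\omega)=1$ on $S$. We claim that
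\begin{equation}
\label{eq:exclude}
\text{for each }u\in S\text{ there is a pair }(U,w)\text{ with }u\notin U\text{ and }S\setminus\{u\}\subseteq U\cup\{w\}.
\end{equation}
Indeed, some hypothesis labels $x_u(\omega)$ by $0$ and the other points by $1$. It must be $h_{\omega'}$ for some $\omega'$ on the same graph, and $x_v(\omega')=x_v(\omega)$ for all $v\in S\setminus\{u\}$. So every coordinate $(U,w)$ at which $\omega$ and $\omega'$ differ has $S\setminus\{u\}\subseteq U\cup\{w\}$. If all these coordinates had $u\in U$, then $(\ast)$ would give $h_{\omega'}(x_u(\omega))=1$. This proves \eqref{eq:exclude}.

Next suppose five points of $S$ lie in one ball of radius at most $R$. Choose a farthest pair among the five, then a farthest pair among the other three, and let $u$ be the last point. Take $(U,w)$ from \eqref{eq:exclude}. One of the two pairs avoids $w$ and so lies in $U$. Lemma~\ref{lem:three} then gives $u\in U$, a contradiction.

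Every admissible set therefore contains at most $4k$ points of $S$. One more use of \eqref{eq:exclude} gives $|S|\le4k+2\le d$. Hence $\cH_d$ has VC dimension exactly $d$.

\medskip\noindent\textbf{Step 3: unvisited labels cannot be predicted.} Choose $\omega$ uniformly, independently of a stationary walk $v_1,\dots,v_n$ on $V$ with uniform stationary law. Place the example $(x_v(\omega),y_v(\omega))$ at $v$. For each $\omega$ this is a realizable problem.

Condition on the walk and on the learner's internal randomness, and suppose the walk lies in an admissible set $U$. For $w\notin U$, flipping $\omega_{U,w}$ preserves the law of $\omega$. By $(\ast)$, it preserves the training data and the feature at $w$, and it changes the label at $w$. So $\hat h$ errs at $w$ with conditional probability exactly $1/2$. Summing over $w$ gives
\begin{equation}
\label{eq:half}
\E[L(\hat h)\mid v_1,\dots,v_n]\ge\frac{1-k\kappa}2 .
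\end{equation}

\medskip\noindent\textbf{Step 4: the burn-in.} Choose a witness graph with $R\ge n$ and $k^2\kappa\le1/8$. Run the witness walk, which lies in $\cP(1,T)\subseteq\cP(\tau,T)$. Its number of restarts $J$ is Binomial$(n-1,2/T)$.

Given $J<k$, the starting points of its $J+1$ pieces are independent and uniform. With probability at least $1-k^2\kappa\ge1/2$, they are at pairwise distance greater than $4R$. Their balls of radius $R$ then form an admissible set containing the walk. By \eqref{eq:half}, the conditional mean of the risk is at least $7/16$, so the risk exceeds $1/4$ with conditional probability at least $1/4$.

A learner that $(1/4,\delta)$-succeeds for every $\omega$ must therefore have $\Pr[J<k]\le8\delta$. Let $\delta\le1/64$. Then
\[
\frac{2n}T\ge\E J\ge\frac{7k}8,\qquad e^{-4n/T}\le\Pr[J=0]\le8\delta\le\sqrt\delta .
\]
Since $k\ge d/9$, these inequalities give $n\ge cT(d+\log(1/\delta))$. The same instances apply in the agnostic case.

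\medskip\noindent\textbf{Step 5: the rate.} For $\eps$ and $\delta$ below universal constants, learning from independent examples with features in the shattered set $\cX_0$ requires $c(d+\log(1/\delta))/\eps^\alpha$ examples, also for randomized learners \citep{ehkv,ab}. Given such an example distribution $\pi$, take $P=(1-1/\tau)\,\mathrm{Id}+\Pi/\tau$ on its support. This chain is reversible and lies in $\cP(\tau,T)$.

Its trajectory consists of independent draws from $\pi$, repeated according to a pattern that is independent of the draws. With probability at least $1/2$, the pattern uses at most $1+2n/\tau$ draws. Sample the pattern conditionally on this event. This turns an $(\eps,\delta)$-successful learner for the chain into an $(\eps,2\delta)$-successful learner for independent examples. Thus
\[
1+\frac{2n}\tau\ge c\,\frac{d+\log(1/(2\delta))}{\eps^\alpha}.
\]
For $\eps_0$ small enough, the right side is at least $2$ and the additive $1$ can be absorbed. Averaging the resulting bound with that of Step 4 proves the theorem.
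\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Here $k=1$. The walk stays in the ball of radius $R$ about $v_1$, so (i) follows from \eqref{eq:half} by choosing a worst $\omega$.

For (ii), call $t$ a record time if $\dist(v_1,v_t)>\dist(v_1,v_i)$ for all $i<t$. At a record time, the earlier vertices lie in an admissible set that omits $v_t$: a ball about $v_1$, or the empty set if $t=1$. By $(\ast)$, the prediction is wrong with conditional probability $1/2$ over $\omega$.

There are at least $1+\dist(v_1,v_n)$ record times. Each step raises the distance from $v_1$ by one with probability at least $17/18$, and otherwise lowers it by one. The expected number of mistakes is thus at least $\frac12\big(1+\frac89(n-1)\big)\ge4n/9$. Again choose a worst $\omega$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:couple} and~\ref{lem:mgf}}
\label{app:blocks}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
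Generate the blocks of the group in order. The first state of each block comes at least $\ell\ge6T$ steps after the end of the previous block, or after time $1$. Its later states follow $Q$. Given everything generated so far, its law is therefore within $2^{-6}$ of $\nu$ in total variation.

Couple it maximally with a block $W_j$ whose conditional law is $\nu$. Since this conditional law does not depend on the past, the $W_j$ are independent. The number $B$ of unequal pairs satisfies $\E e^B\le(1+(e-1)/64)^K\le e^{K/32}$. Hence $\Pr[B\ge K/8]\le e^{-K/16}$.

Similarly, each group starts at least $2K\ell\ge12KT$ steps after the previous group, or after time $1$. Its conditional law is within $2^{-12K}$ of that of a stationary group. Summing over the three groups proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
The covariance at lag $i$ has absolute value at most $2^{-i}\sigma^2$, which gives the variance bound.

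Put $u_0=1$ and $u_{i+1}=Q(e^{\theta g}u_i)$, so that $\E e^{\theta S}=\pi u_r$. Write $u_i=a_i+w_i$ with $a_i=\pi u_i>0$. Let $m=\pi e^{\theta g}\ge1$ and $b=\|e^{\theta g}-1\|$. Then
\[
a_{i+1}=ma_i+\pi\big((e^{\theta g}-1)w_i\big),\qquad
w_{i+1}=(Q-\Pi)\big(a_i(e^{\theta g}-1)+e^{\theta g}w_i\big).
\]
Since $e^{\theta g}\le e^{2/5}<3/2$, we obtain
\[
a_{i+1}\le ma_i+b\|w_i\|,\qquad\|w_{i+1}\|\le\tfrac12ba_i+\tfrac34\|w_i\| .
\]
The quantity $a_i+4b\|w_i\|$ thus starts at $1$ and grows by a factor of at most $m+2b^2$ per step. As $|\theta g|\le2/5$, we have $m\le1+\theta^2\sigma^2$ and $b^2\le\frac94\theta^2\sigma^2$. Hence $a_r\le(1+6\theta^2\sigma^2)^r$.
\end{proof}

\section{Proof of Lemma~\ref{lem:overlap}}
\label{app:overlap}

\begin{proof}
For a tuple $\mathbf z$ of states, let $p(\mathbf z)$ be the probability that all its entries lie in $E$. The empty tuple has $p=1$. By independence,
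\[
\E\,\mu(E\cap E')^q=\int p(\mathbf z)^2\,d\mu^q(\mathbf z).
\]
Fix a tuple $\mathbf z$ with $p(\mathbf z)>0$, and put $f(z')=p(\mathbf z,z')/p(\mathbf z)\in[0,1]$. For $t>0$ let $A=\{f>t\}$, which is a deterministic set. H\"older's inequality and the hypothesis give
\[
t\,\mu(A)\le\int_Af\,d\mu=\E\big[\mu(E\cap A)\,\big|\,\text{all entries of }\mathbf z\text{ lie in }E\big]\le p(\mathbf z)^{-1/(4q)}\,C_0\,\mu(A)^{1/4}.
\]
Thus $\mu\{f>t\}\le C_0^{4/3}\,p(\mathbf z)^{-1/(3q)}\,t^{-4/3}$. For every $\beta\ge3/2$ it follows that
\[
\int f^\beta\,d\mu\le\frac32\int_0^1t^{1/2}\mu\{f>t\}\,dt\le9C_0^{4/3}\,p(\mathbf z)^{-1/(3q)} .
\]
Equivalently,
\[
\int p(\mathbf z,z')^\beta\,d\mu(z')\le9C_0^{4/3}\,p(\mathbf z)^{\beta-1/(3q)},
\]
and this also holds when $p(\mathbf z)=0$. Start from $\beta=2$ and integrate out the $q$ coordinates one at a time. The exponent never falls below $5/3$, so the inequality applies at every step. The result is $(9C_0^{4/3})^q$.
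\end{proof}

\end{document}
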